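\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}

\title{Firm-Optimal Pareto-Improving Data-Sharing: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradwohl and Tennenholtz identified a data-sharing mechanism that maximizes the joint profits of two Hotelling competitors subject to harming no consumer. We give a short proof of their result. It rests on one observation: if no consumer is harmed, then whatever a firm earns from its uniform price it could also have earned by a unilateral deviation without sharing. The argument applies to all consumer densities, relative to any pure no-sharing equilibrium, whose uniform prices remain an equilibrium under the mechanism. At these prices the mechanism is Pareto-improving whenever Gradwohl and Tennenholtz's two balance conditions hold and a positive mass of consumers is shared.
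\end{abstract}

\section{Introduction}

A firm that hands consumer data to a rival invites sharper competition, so one might expect data sharing to help consumers only when it hurts firms. \citet{GT22} show otherwise. In a Hotelling market where each firm knows the locations of some consumers, they construct a selective exchange of data that raises both firms' profits and harms no consumer. Their main result is that this exchange maximizes joint profits among all those that harm no consumer. They state it for four equal, uniformly distributed segments of consumers (their Proposition~8), and then for general distributions satisfying two balance conditions (their Proposition~9).

The difficulty is that a competing mechanism may move the firms' uniform prices. Consumers then switch firms, and a consumer who switches to the nearer firm can pay more without being harmed. The original proof classifies the ways in which an unharmed consumer can stay or switch, and argues that outside two particular intervals everyone already buys from the nearer firm.

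In this paper we dispense with that analysis by splitting profits into two parts. Revenue from \emph{uniform} prices is bounded firm by firm, directly from the definition of the no-sharing equilibrium. Revenue from \emph{personalized} prices is bounded consumer by consumer. The mechanism attains both bounds. The argument computes no best response, and never asks in which direction the uniform prices move.

The same argument covers one, two, or four segments with arbitrary densities. It also settles two points that the original proof of Proposition~9 leaves open. That proof keeps the no-sharing uniform prices without checking that they are still an equilibrium. In addition, its claim about buying from the nearer firm can fail when the two uniform prices differ, since consumers near the middle who are unknown to both firms then go to the cheaper one. Like the original, our general statement concerns the equilibrium in which uniform prices are unchanged. For the uniform markets we also show that no other pure equilibrium outcome exists.

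\paragraph{Organization of the paper}
Section~\ref{sec:model} sets out the model, and Section~\ref{sec:warmup} records how a single consumer is priced. Section~\ref{sec:main} contains the general result and its proof. Sections~\ref{sec:onetwo} and~\ref{sec:four} find the numerical prices in the uniform markets.

\paragraph{Related literature}
The model, the mechanism, and the result are due to \citet{GT22}, who build on \citet{Hot29}, \citet{TV88}, and \citet{MSV19}. The idea of sharing a consumer exactly when her switch to the nearer firm raises her payment is also theirs. The closest later work is \citet[Proposition~3]{GT23}, which treats non-uniform distributions when one firm knows every consumer, so that there is only one uniform price. Both papers compare deviations under the mechanism with deviations under no sharing in order to explain why uniform prices stay put, and our equilibrium check is a one-line form of that comparison. What we add is the split of profits, together with the use of a no-sharing deviation to bound the revenue of every \emph{competing} mechanism.

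A different motive for sharing is studied by \citet{CCW24}. There a data-rich firm shares data in order to induce its rival to raise its price, and consumer surplus falls.

\section{Model and Preliminaries}\label{sec:model}

We use the model of \citet{GT22}. Firms $A$ and $B$ produce at zero cost and sit at $\theta_A=0$ and $\theta_B=1$. Throughout, $i$ denotes either firm and $j$ its rival. A consumer at $\theta\in[0,1]$ buys at most one unit. Her utility from buying from $i$ is $v_i=v-t|\theta-\theta_i|$ minus the price, where $v>2t>0$, and her utility from not buying is zero. Write
\[
x_i=v_i-v_j
\]
for firm $i$'s \emph{advantage} with this consumer. Thus $x_A=t(1-2\theta)=-x_B$, and $x_i\le t<v_j$.

Consumers belong to four segments, each a copy of $[0,1]$. Locations in $S_A$ are known only to $A$, those in $S_B$ only to $B$, those in $S_{AB}$ to both firms, and those in $S_\emptyset$ to neither. The population is a probability measure $\mu$ with an arbitrary density on each segment. Segments may have different masses, including zero.

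A \emph{mechanism} $M$ consists of measurable sets $M_B\subseteq S_B$ and $M_A\subseteq S_A$, whose locations become known to both firms. After sharing, the firms simultaneously post uniform prices. Having seen these, they simultaneously offer personalized prices to the consumers they know. A firm that knows a consumer also knows whether its rival does, and its personalized offer replaces its uniform price for her. All prices are nonnegative. An \emph{equilibrium} is a pure subgame perfect equilibrium.\footnote{An indifferent consumer buys rather than abstains, prefers a personalized offer to a uniform one, and chooses the nearer firm when both offers are personalized. At any given prices, ties on $S_\emptyset$ occur at finitely many locations, and so do not affect revenue.}

Fix an equilibrium without sharing, called the \emph{baseline}, and let $(p_A,p_B)$ be its uniform prices. A mechanism together with a pair of uniform prices is \emph{harmless} if every consumer gets at least her baseline utility, and \emph{individually rational (IR)} if each firm gets at least its baseline profit. It is \emph{Pareto-improving} if it is both, and it strictly raises a firm's profit or total consumer welfare.

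\section{Warm Up: One Consumer}\label{sec:warmup}

Fix any uniform prices $(r_A,r_B)$. What happens to a consumer depends on who knows her location.
\begin{enumerate}
\item \emph{Neither firm knows it.} She takes the better uniform offer, provided it gives her nonnegative utility.
\item \emph{Only $j$ knows it.} The most utility $j$ can offer is $v_j$. If $x_i>r_i$, she therefore pays $i$'s uniform price and gets $v_i-r_i>v_j$. Otherwise $j$ sells to her at the highest price she accepts, which is $\min\{r_i-x_i,\,v_j\}$.
\item \emph{Both firms know it.} The nearer firm, say $i$, sells at price $x_i$ and leaves her utility $v_j$. Indeed, $i$ can secure any lower price whatever $j$ offers, while a sale by $i$ at a higher price, or by $j$ at a positive price, would be undercut.
\end{enumerate}

Let $U_i^M(r_i,r_j)$ be firm $i$'s \emph{uniform revenue} under $M$, that is, $r_i$ times the mass of consumers who pay $i$'s uniform price. Write $U_i^0$ when nothing is shared. By rules 2 and~3, the rest of $i$'s profit does not depend on $r_i$. Hence uniform prices form an equilibrium exactly when each maximizes its firm's uniform revenue against the other. Moreover, sharing merely removes $M_j$ from $i$'s uniform-price customers, so
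\begin{equation}\label{eq:remove}
U_i^M(r_i,r_j)\le U_i^0(r_i,r_j).
\end{equation}

\section{Firm-Optimal Mechanism}\label{sec:main}

The mechanism $M^*$ of \citet{GT22} has each firm $j$ share
\[
M_j^*=\{\theta\in S_j:\ p_i/2<x_i\le p_i\}.
\]
In terms of locations, $B$ shares the $S_B$ consumers in $[\frac12-\frac{p_A}{2t},\frac12-\frac{p_A}{4t})$, and $A$ shares the $S_A$ consumers in $(\frac12+\frac{p_B}{4t},\frac12+\frac{p_B}{2t}]$.

\begin{proposition}\label{prop:main}
For any consumer densities and any baseline, the following hold for $M^*$ with uniform prices $(p_A,p_B)$.
\begin{enumerate}
\item[(a)] These prices form an equilibrium under $M^*$, and the outcome is harmless.
\item[(b)] The outcome is IR if and only if
\begin{equation}\label{eq:balance}
\int_{M_j^*}x_i\,d\mu\ \ge\ \int_{M_i^*}(p_j-x_j)\,d\mu\qquad\text{for } i=A,B.
\end{equation}
If \eqref{eq:balance} holds and $M^*$ shares a positive mass of consumers, it is Pareto-improving.
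\item[(c)] Joint profits are at least as high as under any harmless combination of a mechanism and uniform prices, whether or not those prices form an equilibrium.
\end{enumerate}
\end{proposition}

The idea behind (c) is that a harmless uniform price must be attractive enough to win its customers against the rival's \emph{baseline} price. The firm was free to post that price in the baseline, and could not gain by doing so.

\begin{proof}
Call a consumer in $S_j$ \emph{retained} if $x_i\le p_i$. By rule~2, in the baseline she buys from $j$ at the personalized price $c=\min\{p_i-x_i,\,v_j\}\ge0$, whereas every other consumer in $S_j$ has utility above $v_j$. Since $x_i<v_j$, the mechanism $M^*$ shares exactly the retained consumers with $x_i>c$, and for them $c=p_i-x_i$.

By rule~3, each shared consumer now pays $x_i$ to $i$ instead of $c$ to $j$, and her utility goes from $v_j-c$ to $v_j$. Nobody else is affected. So the outcome is harmless, the two sides of \eqref{eq:balance} are firm $i$'s gain and loss, and every shared consumer pays strictly more. This proves (b). Uniform revenues are unchanged, and by \eqref{eq:remove} no deviation earns more uniform revenue than it did in the baseline. This proves (a).

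For (c), take any harmless combination of a mechanism $M$ and prices $(r_A,r_B)$.

\emph{Uniform revenue.} A consumer who pays $i$'s uniform price would, up to ties of measure zero, also pay it without sharing at prices $(r_i,p_j)$. On $S_j$ this is because the condition is $x_i>r_i$ in both cases. On $S_\emptyset$ it is because she is unharmed, so that $v_i-r_i\ge\max\{v_j-p_j,\,0\}$. As the baseline is an equilibrium,
\[
U_i^M(r_i,r_j)\ \le\ U_i^0(r_i,p_j)\ \le\ U_i^0(p_i,p_j)\ =\ U_i^{M^*}(p_i,p_j).
\]

\emph{Personalized revenue.} There is none on $S_\emptyset$, and on $S_{AB}$ it is always the same. A consumer in $S_j$ who pays a personalized price has utility at most $v_j$, so, being unharmed, she is retained. If she buys from $j$ she pays at most $c$, again because she is unharmed. If she buys from $i$ she pays $x_i$. Either way she pays at most $\max\{c,x_i\}$, which is the personalized price she pays under $M^*$.

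Adding the two bounds proves (c).
\end{proof}

Substituting $x_A=t(1-2\theta)=-x_B$ turns \eqref{eq:balance} into the two balance conditions of Proposition~9 in \citet{GT22}, so that proposition follows.\footnote{The positive-mass condition is implicit there. It is needed only for strictness, and cannot be dropped: if all consumers are in $S_\emptyset$, then \eqref{eq:balance} reads $0\ge0$ and there is nothing to share.} In particular, whenever $M^*$ is Pareto-improving, it maximizes joint profits among Pareto-improving mechanisms.

\section{One and Two Segments}\label{sec:onetwo}

Suppose consumers are uniformly distributed, and either all lie in $S_B$ or are split evenly between $S_A$ and $S_B$. If $S_j$ has positive mass, then $U_i^0$ is proportional to $r_i\max\{t-r_i,0\}$, whose unique maximizer is $t/2$. By \eqref{eq:remove}, which is an equality at $t/2$, this is also the unique maximizer under $M^*$. (If $S_j$ has no mass, $r_i$ is irrelevant.)

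Proposition~\ref{prop:main} thus shows that, with one segment, sharing $[1/4,3/8)$ is harmless and maximizes joint profits among harmless mechanisms. This is Proposition~4 of \citet{GT22}. With two segments, $A$ also shares $(5/8,3/4]$. By symmetry the firms split the gain equally, so the mechanism is Pareto-improving.

\section{Four Segments}\label{sec:four}

We finish with Proposition~8 of \citet{GT22}. All that is left is to find the baseline prices and to check uniqueness, which we do with and without sharing at once.

\begin{proposition}\label{prop:four}
Suppose each of the four segments has mass $1/4$ and is uniformly distributed. Let $B$ share the $S_B$ consumers in $[1/6,1/3)$, and let $A$ share the $S_A$ consumers in $(2/3,5/6]$. With or without this sharing, the unique equilibrium uniform prices are $p_A=p_B=2t/3$. The mechanism raises each firm's profit by $t/72$, is Pareto-improving, and maximizes joint profits among all harmless mechanisms.
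\end{proposition}

\begin{proof}
Choose units so that $t=1$. On each segment, $x_i$ is spread over $[-1,1]$ with density $1/8$. If $i$ posts $r$ and $j$ posts $s$, then $i$'s uniform price is paid by the unshared $S_j$ consumers with $x_i>r$, and by the $S_\emptyset$ consumers with $x_i>r-s$ and $v_i>r$. The last condition is automatic when $r\le1$. Let $D$ be the total length of these two sets of values of $x_i$, so that $i$ maximizes $rD$.

Without sharing and with $s=2/3$, we have $rD=r(8/3-2r)$ for $r\le1$, which peaks at $r=2/3$ with value $8/9$. For $r>1$ we have $rD\le r\max\{5/3-r,0\}<8/9$. So $(2/3,2/3)$ is a baseline, and the stated mechanism is its $M^*$. Each firm gains
\[
\frac18\int_{1/3}^{2/3}\Bigl(2x-\frac23\Bigr)dx=\frac1{72},
\]
and Proposition~\ref{prop:main} gives everything except uniqueness.

For uniqueness, note that in neither game is an $S_j$ consumer with $x_i>2/3$ shared. Consider an equilibrium of either game, and let $\eps>0$ be small. If the lower price is $r<2/3$, then its firm has $D\ge 1/3+1>2r$. Raising the price by $\eps$ reduces $D$ by at most $2\eps$, and so is profitable. If the higher price is $r\in(2/3,1]$, then its firm has $D\le 1/3+1<2r$. Cutting the price by $\eps$ adds $2\eps$ to $D$, and so is profitable. If the higher price is $r>1$, then $0<D\le1<r$, where $D>0$ because the price $1/2$ would earn positive revenue. A cut adds at least $\eps$ to $D$, and is again profitable. Hence both prices equal $2/3$.
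\end{proof}

\section{Conclusion}

The optimality of Gradwohl and Tennenholtz's mechanism comes down to two bounds that hold whenever no consumer is harmed. Neither firm's uniform revenue can exceed its baseline level, and a personalized price paid by a retained consumer cannot exceed the larger of her baseline price and the rival's advantage. Neither bound requires the competing uniform prices to be an equilibrium. Thus, as long as no consumer may be harmed, firms that could agree on their uniform prices as well as on their data would earn no more in total than they do under $M^*$.

\end{document}
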